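# Causal Identifiability from Temporal Intervened Sequences: Sharp Conditions with Unknown Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequences in which an agent intervenes on its environment are a natural source of data for learning causal variables. The identifiability theorem of CITRIS states that multidimensional minimal causal variables can be recovered if the intervention targets are observed and no target is a function of another. In this paper, we show that this statement needs further hypotheses, give sharp ones, and remove the need to observe the targets. In particular, $\lfloor\log_2K\rfloor+2$ regimes with unknown targets identify the part of each of $K$ factors that responds to intervention, under two conditions. Likelihood ratios must separate the latent states, and no intervention may have a log-likelihood ratio whose law is equivalent to Lebesgue measure. When the second condition fails, a face of the correlation cone describes exactly which effects are still guaranteed to be identifiable. The factors may be discrete, continuous or mixed, of unknown number and dimension, and the observation function may be any measurable injection. We use no smoothness, rank or genericity assumption.

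## 1 Introduction

Causal representation learning asks when the variables of a causal system can be recovered from entangled observations. Many such variables are not smooth scalars: a position is a vector, an orientation lies on a manifold, and a shape is categorical. CITRIS (Lippe et al., 2022a) addresses this generality in TempoRal Intervened Sequences (TRIS). Its Theorem 3.3 considers models that maximize the likelihood and, subject to this, the information in a block of unassigned latents. It states that these models recover the *minimal causal variables*, provided that the intervention targets are observed and none is a function of another.

Later work allows unknown targets, but for a narrower class of variables. BISCUIT (Lippe et al., 2023b) treats scalar variables with differentiable densities, under a curvature or rank condition on the interventions. Other recent results with logarithmically many regimes use linear mixing (Lee et al., 2026) or paired counterfactual samples (Cao et al., 2026).

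We keep the generality of the variables in TRIS and observe only a regime label. The log-likelihood ratios between regimes are linear mixtures of independent terms, one for each factor. With few regimes the mixture is not invertible, and classical arguments describe only the *laws* of its terms. However, the terms remain independent under every geometric mixture of the transition distributions. These mixtures form a complete family, which lets us pass from the laws to the variables themselves.

We make three contributions:

- We give an exact criterion for recovering the effect of an intervention, with known or unknown targets. It applies under a condition on the design that we also show to be necessary in the worst case (Theorem 3.8, Propositions 3.2 and 3.4).
- We give a ten-state counterexample to the CITRIS theorem as stated (Proposition 3.7).
- We prove a corrected form of that theorem which needs neither the targets nor their number. It also determines the distributions under all $2^K$ combinations of interventions (Theorem 3.9, Corollary 4.1).

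## 2 Preliminaries and Causal Assumptions

The latent process has $K$ causal factors with values in standard Borel spaces. Given the previous state and the targets $I^{t+1}\in\{0,1\}^K$, the factors at time $t+1$ are independent. Factor $i$ follows one of two mechanisms, selected by $I_i^{t+1}$. Both may depend on the whole previous state. An intervention is *perfect* if its mechanism does not depend on that state.

We observe $X^t=h(C^t,E^t)$, where $h$ is a Borel injection. The noise $E^t$ is drawn independently from a fixed law, and may be absent. We also observe a regime $r\in\{0,\dots,n\}$, which determines the targets $I(r)$. Every regime can follow every state. If the targets are observed, as in CITRIS, the regimes are the target vectors that occur.

Let $P_{u,r}$ be the law of $X^{t+1}$ given $X^t=u$ in regime $r$. Throughout, we assume **common support**: all $P_{u,r}$ have the same null sets. Relations between variables and $\sigma$-algebras hold modulo these sets. Thus $\sigma(V)=\sigma(V')$ means that $V$ and $V'$ agree up to an invertible measurable map.

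## 3 Identifiability of Minimal Causal Variables

We begin with the models available to the learner. We then describe three obstructions to identifiability, and finally prove identifiability in their absence. Proofs are in Appendix A.

### 3.1 TRIS with Unknown Targets

**Patterns.** The *pattern* of factor $i$ is the vector $b\in\{0,1\}^n$ with $b_r=1$ exactly when $I_i(r)\ne I_i(0)$. We set $b_0=0$. The condition of CITRIS on the targets says that the patterns are distinct and nonzero.

The learner has a *dictionary* $\mathcal B$ of nonzero patterns which contains the true ones. With known targets, $\mathcal B$ is the set of true nonzero patterns. With unknown targets, $\mathcal B=\{0,1\}^n\setminus\{0\}$.

From now on we index by patterns. The block $C_b$ collects the factors with pattern $b$, and is constant if there are none. The block $C_0$ collects the factors with pattern zero and the noise.

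**Definition 3.1.** A *representation* is a family $Z=(Z_b)_{b\in\mathcal B\cup\{0\}}$ of measurable functions of the observation, with values in standard Borel spaces, such that:

1. $Z$ determines the observation;
2. the blocks $Z_b$ are independent under every $P_{u,r}$;
3. the law of $Z_b$ under $P_{u,r}$ depends only on $(u,b_r)$.

These are the invertible encoders for which the factorized prior of CITRIS fits the data exactly, that is, its maximum likelihood solutions in the population limit. The true system $C$ is one of them.

**Effects.** Let $Q_{b,u,0}$ and $Q_{b,u,1}$ be the two laws of $Z_b$ after state $u$. The *effect* of pattern $b$ is the random variable

$$\ell^Z_b(u)=\log\frac{dQ_{b,u,1}}{dQ_{b,u,0}}(Z_b).$$

It can be read off a fitted prior. In every representation,

$$\log\frac{dP_{u,r}}{dP_{u,0}}=\sum_{b\in\mathcal B}b_r\,\ell^Z_b(u).\tag{1}$$

A *contrast* $w$ is a nonzero, finitely supported real function of the previous state. We put $\ell^Z_b(w)=\sum_uw(u)\ell^Z_b(u)$. A single state $u$ is regarded as the contrast with weight one at $u$.

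### 3.2 Necessary Conditions for Disentanglement

Let $\mathcal T$ be the $\sigma$-algebra generated by all ratios $dP_{u,r}/dP_{u',r'}$. It is the minimal sufficient $\sigma$-algebra for the previous state and the regime (Bahadur, 1954), and is determined by the data distribution. We call a variable *visible* if it is $\mathcal T$-measurable. The system is *separated* if all causal factors are visible.

The first obstruction is that only visible quantities can be recovered.

**Proposition 3.2.** *Suppose the observation noise is atomless. Then there is a representation $Z$ such that every function of the causal factors which is also a function of $(Z_b)_{b\in\mathcal B}$ is visible.*

The second obstruction involves the design and one property of the true effects.

**Definition 3.3.** A real random variable is *saturated* if its law has the same null sets as Lebesgue measure on $\mathbb R$. Let $N(w)$ be the set of $b\in\mathcal B$ for which $\ell^C_b(w)$ is saturated.

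For $N\subseteq\mathcal B$, let $F(N)$ be the set of $b\in\mathcal B$ for which

$$\sum_{a\in N}aa^\top=\sum_{c\in\mathcal B}\gamma_c\,cc^\top\tag{2}$$

has a solution $\gamma\ge0$ with $\gamma_b>0$. A pattern $b$ is *protected against $N$* if

$$b\notin F(N)\qquad\text{or}\qquad b\notin\operatorname{span}\big(F(N)\setminus\{b\}\big).$$

The set $F(N)$ describes the smallest face of $\operatorname{cone}\{cc^\top:c\in\mathcal B\}$ containing all $aa^\top$, $a\in N$. It can be found by linear programming. For unknown targets, this cone is the correlation cone (Deza and Laurent, 1997).

If $x$ is orthogonal to $N$, then (2) gives $\sum_c\gamma_c(c\cdot x)^2=0$. Hence $N\subseteq F(N)\subseteq\operatorname{span}N$. Some cases illustrate the definition:

- If $|N|\le1$, all patterns are protected.
- If $N=\mathcal B$, all patterns are protected exactly when they are linearly independent.
- If $\mathcal B=\{10,01,11\}$ and $N=\{10,01\}$, then $F(N)=N$. All three patterns are protected, despite their linear dependence.
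- If $\mathcal B=N=\{110,101,011\}$, all patterns are protected. With the same $N$ and unknown targets none is, since $100,010,001,111$ give the same sum in (2).

**Proposition 3.4.** *Let $N\subseteq\mathcal A\subseteq\mathcal B$, and let $b$ be unprotected against $N$. There is a separated Gaussian system whose nonzero patterns are $\mathcal A$, with $N(u)=N$ for every $u$, that has the following property. In some linear representation $Z$, none of the effects $\ell^Z_b(u)$ is a function of $(C_a)_{a\in\mathcal B}$.*

Unlike in linear ICA, excluding Gaussian effects does not remove this obstruction.

**Example 3.5.** Take regimes $0,1,2$. Let $G_j\sim\operatorname{Gamma}(1+\mathbf 1\{r=j\},\alpha(u))$ for $j=0,1,2$, and let $C_0\sim\operatorname{Gamma}(4,\beta(u))$, where the second parameter is the rate. Put $S=G_0+G_1+G_2$.

If the points $(\alpha(u),\beta(u))$ are not collinear, likelihood ratios reveal $S$, $C_0$ and $G_j/G_0$, so the system is separated. By beta–gamma independence (see Lukacs, 1955), the blocks $G_jC_0/S$ together with $Z_0=S$ form another representation. The true effects $\pm\log(\alpha(u)G_j)$ are non-Gaussian, but they are saturated.

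### 3.3 Minimal Causal Variables

Following Lippe et al. (2022a), a *split* of $C_b$ is an invertible reparametrization $(V,W)$ in which $V$ and $W$ are independent under every $P_{u,r}$, and the law of $W$ does not depend on $r$. Their minimal causal variable is the part $V$ of a split that maximizes the entropy of $W$ given the past.

**Definition 3.6.** The *response* of $C_b$ is $\mathcal S_b=\sigma(\ell^C_b(u):\text{all }u)$. A split is *clean* if $\sigma(V)=\mathcal S_b$.

Every split satisfies $\mathcal S_b\subseteq\sigma(V)$, because the law of $W$ cancels in the effect. The variable part of a clean split is therefore a function of the variable part of every other split. For a finite factor, it is the minimal causal variable in the entropy sense. For general factors, we use this inclusion as the meaning of minimality, which avoids choosing a reference measure for the entropy.

The response always exists, but a clean split may not. This is the third obstruction.

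**Proposition 3.7.** *There is a separated system with ten states, one intervened factor $C_1$ and observed targets, with the following properties. The minimal causal variable of $C_1$ is $C_1$ itself. In every representation that maximizes $H(Z_0^{t+1}\mid X^t)$, the block $Z_1$ neither determines $C_1$ nor is determined by it.*

Theorem 3.3 of Lippe et al. (2022a) thus fails as stated, even when all entropies are ordinary Shannon entropies.

### 3.4 Learning Minimal Causal Variables

Our main result is a converse to Propositions 3.2 and 3.4. It places no restriction on the learned representation beyond Definition 3.1.

**Theorem 3.8.** *Let $w$ be a contrast, and let $b$ be protected against $N(w)$. For every representation $Z$ there is a constant $\delta$ such that $\ell^Z_b(w)$ and $\ell^C_b(w)+\delta$ have the same conditional law given $\mathcal T$. If $w$ is a single state, then $\delta=0$. In particular, if $\ell^C_b(w)$ is visible, then*

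$$\ell^Z_b(w)=\ell^C_b(w)+\delta\quad\text{almost surely}.$$

The theorem is sharp in two senses. With atomless noise, a protected effect is identifiable **if and only if** it is visible, by Proposition 3.2. For a given design and saturated set $N$, the effects of $b$ are identifiable in every separated system **if and only if** $b$ is protected against $N$, by Proposition 3.4.

We call a system *resolvable* if each $\mathcal S_b$ is generated by the visible variables $\ell^C_b(w)$ for which $b$ is protected against $N(w)$. For instance, every separated system with no saturated $\ell^C_b(u)$ is resolvable. A representation $Z$ is *minimal* if no representation $Z'$ has $\sigma(Z'_b)\subseteq\sigma(Z_b)$ for all $b\in\mathcal B$ with one inclusion strict.

**Theorem 3.9.** *Suppose the system is resolvable.*

1. *Every representation satisfies $\ell^Z_b(u)=\ell^C_b(u)$ for all $b$ and $u$. It therefore recovers every response, the set of patterns with a nonzero effect, and the transition law under every combination of the blocks' mechanisms.*
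2. *Suppose also that every $C_b$, $b\in\mathcal B$, has a clean split. Then minimal representations exist. They are exactly those in which each $Z_b$ is the minimal causal variable of $C_b$, up to an invertible map. For finite systems, they are also exactly the maximizers of $H(Z_0^{t+1}\mid X^t)$.*
3. *If, in addition, the system is separated, then in every minimal representation $Z_0$ determines the invariant parts of these splits and the factors with pattern zero.*

## 4 Identifiability in Common Systems

We now turn these conditions into statements that can be checked on a given model.

**Corollary 4.1.** *Suppose the factors have distinct nonzero patterns, each intervention changes its mechanism, the system is separated, and no $\ell^C_b(u)$ is saturated. Without knowing the targets, every representation recovers $K$, the targets relative to regime $0$, every response, and the transition laws for all $2^K$ target vectors. If the interventions are perfect, every minimal representation recovers each factor up to an invertible map.*

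Distinct nonzero patterns exist exactly when $2^n-1\ge K$. So $\lfloor\log_2K\rfloor+2$ regimes suffice, whatever the dimensions of the factors.

**Non-saturation.** An effect is not saturated if its law has an atom or is bounded on one side. This covers:

- all interventions on discrete factors;
- interventions that fail with a fixed positive probability, leaving the original mechanism in place;
- positive continuous densities on compact spaces, such as angles and rotations;
- rescaling Gaussian noise by a positive factor other than one, with any change of mean;
- shifts of Laplace, logistic or Student noise.

**Separation.** A countable latent state space is separated exactly when no two states have proportional likelihoods as functions of $(u,r)$.

In continuous systems, the dynamics alone can provide separation. Suppose the factors follow $f(u)+\varepsilon\in\mathbb R^d$ in regime $0$, where $\varepsilon$ has a positive continuous density. The system is separated if $f$ has dense range. It is also separated if the density is real-analytic and the range of $f$ contains an open set (Appendix A.7). Neither condition involves the interventions.

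**Gaussian mean shifts.** Contrasts can resolve a system even when all single-state effects are saturated. Let $C_b\sim\mathcal N(f_b(u)+b_rd_b(u),\mathrm{Id})$, with blocks of any dimension. Suppose the stacked vectors $d(u)=(d_b(u))_b$ span the whole space.

For any coordinate of $C_b$, choose $w$ such that $\sum_uw(u)d(u)$ is the corresponding unit vector. Then $\ell^C_b(w)$ is that coordinate plus a constant, and all other $\ell^C_c(w)$ are constant. Thus $N(w)=\{b\}$, and $\ell^C_b(w)$ is visible by (1). The system is resolvable, with $\mathcal S_b=\sigma(C_b)$.

## 5 Related Work

Nonlinear ICA is not identifiable in general (Hyvärinen and Pajunen, 1999). It becomes so under sufficiently variable auxiliary information, where log-density ratios are the standard tool (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). For linear mixtures, our polynomial argument in Step 2 is the classical one behind the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973). Tensor powers of the mixing columns also appear in results on the uniqueness of source laws (Székely and Rao, 2000; Eriksson and Koivunen, 2004). Geometric mixtures underlie Hellinger transforms (Le Cam, 1986), and the completeness of exponential families is standard (Lehmann and Romano, 2005). We combine these tools to identify variables as functions of the observation.

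In causal representation learning, the setting, splits and minimal causal variables are due to Lippe et al. (2022a), and iCITRIS extends them to instantaneous effects (Lippe et al., 2023a). Distinct patterns and the logarithmic count come from Lippe et al. (2022b, 2023b). The closest result is BISCUIT, which introduced unknown binary targets for scalar variables. It requires either non-vanishing second derivatives of the effects, or linear independence of their first derivatives across previous states. Our criterion uses no derivatives, allows multidimensional, discrete and unintervened factors, and has matching converses. We do not claim that it covers every system satisfying BISCUIT's conditions.

Lachapelle et al. (2026) treat unknown targets through sparsity and sufficient-influence assumptions. Acartürk et al. (2026) identify the union of the targets as one block, with at least as many environments as its dimension. Lee et al. (2026) and Cao et al. (2026) also recover instantaneous graphs, which we do not consider. Von Kügelgen et al. (2025) extrapolate Gaussian shifts within the span of the observed perturbations. Corollary 4.1 extrapolates beyond that span.

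## 6 Conclusion

We have characterized when the effects of interventions are identifiable in TRIS, and obtained a corrected CITRIS theorem that holds with unknown targets. The results concern population distributions with common support, two mechanisms per factor and no instantaneous effects. Protection is necessary in the worst case over systems. Deciding identifiability for each individual system with unprotected patterns remains open.

## Appendix A: Proofs

### A.1 Preliminaries

Write $\theta=(u,r)$. Fix a reference $\theta_0=(u_0,0)$, and put $\mu=P_{\theta_0}$ and $f_\theta=dP_\theta/d\mu$. The $f_\theta$ are positive and generate $\mathcal T$. Consequently, conditional laws given $\mathcal T$ are the same under all $P_\theta$.

For a representation $Z$, let $g^Z_{b,\theta}$ be the density of $P_\theta$ with respect to $\mu$ on $\sigma(Z_b)$. Invertibility and independence give

$$f_\theta=\prod_{b\in\mathcal B\cup\{0\}}g^Z_{b,\theta},\qquad \log g^Z_{b,(u,r)}-\log g^Z_{b,(u,0)}=b_r\,\ell^Z_b(u),\tag{3}$$

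where the last expression is zero for $b=0$. This proves (1).

A fitted model matches $P_{u,r}$ only for almost every $u$, but this causes no loss of generality. Discard, once and for all, the null set of $u$ for which $(f_{u,r})_r$ lies outside the support of its law in the separable space $L^1(\mu)^{n+1}$. At each remaining state, the transition laws are total-variation limits of those at states in any given set of full measure. Conditions 2 and 3 of Definition 3.1 pass to these limits.

**Lemma A.1.** *Let $\mathcal G\subseteq\mathcal H$, with $\mathcal H$ independent of $\mathcal D$. A variable measurable with respect to both $\mathcal H$ and $\mathcal G\vee\mathcal D$ is $\mathcal G$-measurable.*

*Proof.* Any bounded function $\phi$ of it satisfies $\phi=\mathbb E[\phi\mid\mathcal G\vee\mathcal D]=\mathbb E[\phi\mid\mathcal G]$. ∎

### A.2 Proof Outline

Fix $Z$ and $w$, and take $u_0$ in the support of $w$. Abbreviate $\ell_b=\ell^C_b(w)$, $m_b=\ell^Z_b(w)$, $N=N(w)$ and $F=F(N)$. The proof has three steps.

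1. We enlarge the transition laws to a family that keeps the blocks independent and is complete for $\mathcal T$.
2. For protected $b$, we show that the laws of $m_b$ and $\ell_b$ differ by one fixed shift throughout this family.
3. We apply completeness and derive both theorems.

### A.3 Step 1: Geometric Mixtures Preserve Independence

Let $\Theta$ be any finite set of pairs containing $\operatorname{supp}(w)\times\{0,\dots,n\}$. For a strictly positive probability vector $s$ on $\Theta$, define

$$d\mu_s\propto\prod_{\theta\in\Theta}f_\theta^{s_\theta}\,d\mu.$$

The product is positive and at most $\sum_\theta s_\theta f_\theta$. So $\mu_s$ is a probability measure equivalent to $\mu$. We write $\mathbb E_s$ for its expectation.

**Lemma A.2.** *Under every $\mu_s$, the blocks of each representation are independent. The variables $m_b$ and $\ell_b$ have finite moment generating functions near zero. Moreover, the function*

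$$p_{b,s}(\tau)=\log\mathbb E_se^{\tau m_b}-\log\mathbb E_se^{\tau\ell_b}$$

*has the form*

$$p_{b,s}(\tau)=\Delta_b(s+\tau v_b)-\Delta_b(s),\tag{4}$$

*where $\Delta_b$ is smooth on the open simplex and $v_b$ is a fixed vector with coordinate sum zero.*

*Proof.* By (3), the density of $\mu_s$ is a product of functions of single blocks. The blocks are independent under $\mu$, hence also under $\mu_s$. Put

$$\Lambda^Z_b(s)=\log\mathbb E_\mu\prod_{\theta\in\Theta}(g^Z_{b,\theta})^{s_\theta}.$$

This log-Laplace transform is finite on the simplex by the AM–GM inequality, so it is smooth in the interior.

Choose $r$ with $b_r=1$, and let $v_b=\sum_uw(u)(\mathbf 1_{(u,r)}-\mathbf 1_{(u,0)})$. By (3), replacing $s$ with $s+\tau v_b$ multiplies the integrand by $e^{\tau m_b}$. Thus, for small $\tau$,

$$\log\mathbb E_se^{\tau m_b}=\Lambda^Z_b(s+\tau v_b)-\Lambda^Z_b(s).$$

The same holds for $C$. Take $\Delta_b=\Lambda_b^Z-\Lambda_b^C$. ∎

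**Lemma A.3.** *If $\xi$ is bounded and $\mathbb E_s\xi=0$ for all $\Theta$ and $s$, then $\mathbb E_\mu[\xi\mid\mathcal T]=0$.*

*Proof.* Fix $\Theta$ and let $\rho=(\log f_\theta)_{\theta\in\Theta\setminus\{\theta_0\}}$. Since $f_{\theta_0}=1$, we have $\mathbb E_\mu[\xi e^{x\cdot\rho}]=0$ for all $x$ in a nonempty open set. The images of $\xi^+\mu$ and $\xi^-\mu$ under $\rho$ have equal, finite Laplace transforms on this set, so they coincide.

Hence $\xi$ integrates to zero over every event in $\sigma(\rho)$. As $\Theta$ varies, these events form a $\pi$-system generating $\mathcal T$. ∎

### A.4 Step 2: Characterizing the Laws of the Effects

Fix $\Theta$.

**Lemma A.4.** *Each $p_{b,s}$ agrees near zero with a real polynomial, which we denote by the same symbol. For all $t\in\mathbb C^n$ and $y\in\mathbb R$,*

$$\sum_{c\in\mathcal B}p_{c,s}(c\cdot t)=0,\qquad \mathbb E_se^{iym_b}=e^{p_{b,s}(iy)}\,\mathbb E_se^{iy\ell_b}.\tag{5}$$

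*Proof.* By (1), $\sum_c(c\cdot t)m_c=\sum_c(c\cdot t)\ell_c$. Independence gives the first identity for real $t$ near zero.

Distinct nonzero binary vectors are not proportional. For each $c\ne b$, we can therefore choose $x_c$ with $c\cdot x_c=0\ne b\cdot x_c$. Differentiate the identity once in each direction $x_c$. Only the term $b$ survives, so the derivative of $p_{b,s}$ of order $|\mathcal B|-1$ vanishes near zero.

The first identity is now an identity of polynomials, so it holds on $\mathbb C^n$. Both moment generating functions are holomorphic in a strip around the imaginary axis, so the second follows by analytic continuation. ∎

**Lemma A.5.** *If $b\notin F$, then $p_{b,s}(\tau)=\delta_b(s)\tau$, where $\delta_b$ is continuous.*

*Proof.* Fix $s$ and let $q_c(y)=\operatorname{Re}p_{c,s}(iy)$. This is an even polynomial with $q_c(0)=0$.

We first claim that for $c\notin N$, either $q_c=0$ or its leading coefficient is negative. Otherwise (5) gives

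$$|\mathbb E_se^{iy\ell_c}|\le e^{-q_c(y)}\le Ae^{-\epsilon y^2}$$

for some $A,\epsilon>0$. By Fourier inversion, $\ell_c$ has a density under $\mu_s$ that extends to a nonzero entire function. Its zeros are isolated, so $\ell_c$ is saturated. This contradicts $c\notin N$.

Next, consider the linear program that maximizes $\gamma_b$ subject to (2) and $\gamma\ge0$. It is feasible and has value zero, because $b\notin F$. By duality, there is a symmetric matrix $M$ such that the numbers $\kappa_c=c^\top Mc$ satisfy

$$\kappa_c\ge0\ \ (c\in\mathcal B),\qquad\kappa_b\ge1,\qquad\sum_{a\in N}\kappa_a=0.$$

By (5), $\sum_cq_c(c\cdot t)=0$ for real $t$. Apply $\sum_{j,k}M_{jk}\partial_j\partial_k$ and set $t=(y,\dots,y)$. With $|c|>0$ denoting the number of ones in $c$, we obtain

$$\sum_{c\notin N}\kappa_c\,q_c''(|c|y)=0.$$

By the claim, each summand is zero or has a negative leading coefficient. Such polynomials cannot cancel. Hence $q_b''=0$, and in particular $p_{b,s}''(0)=0$.

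This holds for every $s$. By (4), $p''_{b,s}(\tau)=p''_{b,s+\tau v_b}(0)=0$ for small $\tau$. So $p_{b,s}$ is linear, and its slope $\partial_{v_b}\Delta_b(s)$ is continuous in $s$. ∎

**Lemma A.6.** *If $b$ is protected against $N$, there is a constant $\delta_b$ such that $m_b$ and $\ell_b+\delta_b$ have the same law under every $\mu_s$.*

*Proof.* First let $b\notin F$, so that $b\notin N$. By Lemma A.5 and (5), $m_b$ and $\ell_b+\delta_b(s)$ have the same law under $\mu_s$.

Let $\nu_x$ be the law of $\ell_b+x$ under $\mu$. As $\mu_s$ is equivalent to $\mu$, every $\nu_{\delta_b(s)}$ is equivalent to the law of $m_b$ under $\mu$. Hence the additive group

$$\Gamma=\{x\in\mathbb R:\nu_x\text{ is equivalent to }\nu_0\}$$

contains all differences $\delta_b(s)-\delta_b(s')$.

Suppose $\delta_b$ is not constant. By continuity on the connected simplex, $\Gamma$ contains an interval, so $\Gamma=\mathbb R$. Fubini's theorem gives $\operatorname{Leb}(B)=\int\nu_x(B)\,dx$ for every Borel set $B$. Therefore $\operatorname{Leb}(B)=0$ exactly when $\nu_0(B)=0$, which contradicts $b\notin N$. So $\delta_b$ is constant.

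Now let $b\in F$ be protected. Choose $t\in\mathbb R^n$ with $b\cdot t=1$ and $c\cdot t=0$ for all $c\in F\setminus\{b\}$. By (5) and the first case,

$$p_{b,s}(\tau)=-\tau\sum_{c\notin F}\delta_c\,(c\cdot t).$$

This is linear with a slope that does not depend on $s$. The second identity in (5) finishes the proof. ∎

### A.5 Step 3: Deriving the Final Theorems

**Proof of Theorem 3.8.** Let $s$ tend to the vertex $\theta_0$. By dominated convergence, $\mu_s\to\mu$ in total variation. Thus $m_b$ and $\ell_b+\delta_b$ also have the same law under $\mu$. This determines $\delta_b$, which therefore does not depend on $\Theta$. If $w$ is the single state $u_0$, then $\mathbb E_\mu e^{m_b}=\mathbb E_\mu e^{\ell_b}=1$, so $\delta_b=0$.

For bounded measurable $\phi$, apply Lemma A.3 to $\xi=\phi(m_b)-\phi(\ell_b+\delta_b)$. It shows that the two conditional laws agree. If $\ell_b$ is visible, this conditional law is the point mass at $\ell_b+\delta_b$. Hence $m_b=\ell_b+\delta_b$ almost surely. ∎

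**Proof of Theorem 3.9.** *Part 1.* Theorem 3.8 and resolvability give $\mathcal S_b\subseteq\sigma(Z_b)$ for all $b\in\mathcal B$. Fix $u$. Each difference $D_b=\ell^Z_b(u)-\ell^C_b(u)$ is then a function of $Z_b$, so these differences are independent.

By (1), $\sum_cc_rD_c=0$ for every $r$. Choosing $r$ with $b_r=1$ shows that $D_b$ is a function of the other differences, hence constant. The exponentials of both effects have mean one under $P_{u,0}$, so $D_b=0$.

Finally, switching the mechanisms of any set $J\subseteq\mathcal B$ gives the law with density $\exp\sum_{b\in J}\ell^Z_b(u)$ with respect to $P_{u,0}$. This law is now the same in every representation.

*Part 2.* Move the invariant parts of the clean splits into block $0$. This gives a representation $Z^*$ with $\sigma(Z^*_b)=\mathcal S_b$ for all $b\in\mathcal B$. Every representation has $\sigma(Z_b)\supseteq\mathcal S_b$, so the minimal ones are exactly those with equality throughout.

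In a finite system, under each $P_{u,r}$,

$$H(Z_0)=H(X)-\sum_{b\in\mathcal B}H(Z_b)\le H(X)-\sum_{b\in\mathcal B}H(Z^*_b).$$

Equality holds exactly when $\sigma(Z_b)=\mathcal S_b$ for all $b$. Averaging over $(u,r)$ proves the claim.

*Part 3.* Let $Z$ be minimal. Then $g^Z_{b,\theta}=g^{Z^*}_{b,\theta}$ for $b\in\mathcal B$, and (3) gives $g^Z_{0,\theta}=g^{Z^*}_{0,\theta}$. The latter variables generate a $\sigma$-algebra $\mathcal G\subseteq\sigma(Z_0)\cap\sigma(Z^*_0)$.

By (3), $\mathcal T\subseteq\mathcal G\vee\mathcal D$, where $\mathcal D=\bigvee_b\mathcal S_b$. The variables in the claim are visible functions of $Z_0^*$. By Lemma A.1 with $\mathcal H=\sigma(Z_0^*)$, they are $\mathcal G$-measurable, and hence functions of $Z_0$. ∎

### A.6 Non-Identifiability Results

**Proof of Proposition 3.2.** Work under $\mu$, and let $Y$ be the tuple of causal factors. Identify the atomless noise with two independent uniform variables $(U_1,U_2)$. Each $f_\theta$ is a function of $Y$. By separability of $L^1(\mu)$, a countable family $T=T(Y)$ of these functions generates $\mathcal T$.

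Use $U_1$ to draw $Y'$ from the conditional law of $Y$ given $T$. Then $Y'$ has the law of $Y$, it satisfies $T(Y')=T(Y)$, and it is conditionally independent of $Y$ given $T$.

Since $U_2$ is independent of $Y'$, the conditional law of $X$ given $Y'$ is atomless. Embed the observation space in $[0,1]$, and let $E'$ be the conditional distribution function of $X$ given $Y'$, evaluated at $X$. This is the Darmois construction (see Hyvärinen and Pajunen, 1999). The variable $E'$ is uniform and independent of $Y'$. The pair $(Y',E')$ determines $X$ through the conditional quantile function.

We have $f_\theta(Y)=f_\theta(Y')$ almost surely. So under every $P_\theta$, the variable $Y'$ has the law of $Y$, and $E'$ is uniform and independent of it. Thus $(Y',E')$, with $E'$ placed in block $0$, is a representation. A function of $Y$ that is also a function of $Y'$ is conditionally independent of itself given $T$, and is therefore visible. ∎

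**Proof of Proposition 3.4.** Let $F=F(N)$. Averaging solutions of (2) gives a solution $\gamma$ whose support is exactly $F$.

Define two matrices with $n$ columns and rows indexed by $F\cup\{*\}$. The matrix $A$ has row $a^\top$ for $a\in N$ and zero rows elsewhere. The matrix $A'$ has row $\sqrt{\gamma_c}\,c^\top$ for $c\in F$ and a zero row at $*$. Equation (2) says that $A^\top A=A'^\top A'$.

Since $b$ is unprotected, there is a unit vector $\lambda$ with $A'^\top\lambda=0$ and $\lambda_b\ne0$. Also $A^\top e_*=0$. The matrices $[A,e_*]$ and $[A',\lambda]$ therefore have equal Gram matrices. So some orthogonal $O$ satisfies $OA=A'$ and $Oe_*=\lambda$.

With $e_0=0$, define the system by independent transitions

$$G^{t+1}\sim\mathcal N(G^t+Ae_r,\mathrm{Id}),\qquad C_a^{t+1}\sim\mathcal N(C_a^t,1+a_r)\quad(a\in\mathcal A\setminus N).$$

Put $C_a=G_a$ for $a\in N$, place the other coordinates of $G$ in $C_0$, and let $h$ be the identity. The system is separated by the criterion proved in A.7. The effects in $N$ are nondegenerate Gaussians and all others are bounded below, so $N(u)=N$.

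Under $P_{u,r}$, the vector $G'=OG$ has independent coordinates, and its regime shift is $A'e_r$. Let $Z_0=G'_*$. Let $Z_c$ consist of $G'_c$ if $c\in F$, together with $C_c$ if $c\in\mathcal A\setminus N$. This is a representation.

Its effect $\ell^Z_b(u)$ is $\sqrt{\gamma_b}\,G'_b$ plus a function of $C_b$. It thus has the nonzero coefficient $\sqrt{\gamma_b}\lambda_b$ on the independent coordinate $G_*$, which belongs to $C_0$. ∎

**Proof of Proposition 3.7.** The states are the pairs $(j,k)$ with $j=0$ and $k\in\{0,\dots,5\}$, or $j=1$ and $k\in\{0,1,3,4\}$. Put

$$C_1=(j,\ k\bmod3),\qquad C_0=\lfloor k/3\rfloor.$$

For $r\in\{0,1\}$, let

$$P_{u,r}(j,k)\propto2^{jr}\eta^k,\qquad\eta=2+C_0^t.$$

The pair $(C_1,C_0)$ ranges over a $5\times2$ grid on which these weights factorize. The bit $C_0$ has odds $\eta^3$ in both regimes. Likelihood ratios reveal $j$ and $k$, so the system is separated. Since $5$ is prime and the intervention changes the law of $C_1$, the variable part of every split is all of $C_1$.

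Each state also has a unique expression $(j,k'+z)$ with $z\in\{0,1\}$ and

$$(j,k')\in\{(0,0),(0,2),(0,4),(1,0),(1,3)\}.$$

The weights factorize again, so $Z_1=(j,k')$ and $Z_0=z$ form a representation. Here $Z_0$ has odds $\eta$, and therefore strictly more entropy than $C_0$ after every previous state.

If $Z_1$ determines $C_1$ in some representation, then $H(Z_0)\le H(X)-H(C_1)=H(C_0)$ under every $P_{u,r}$. Such a representation is not a maximizer.

Suppose instead that $C_1$ determines $Z_1$. By independence and full support, the fibres of $Z_1$ have a common size dividing $10$. This size is even, since the fibres of $C_1$ have size $2$. It is not $10$, since the intervention has an effect. So it is $2$, and $Z_1$ determines $C_1$, which is the previous case. ∎

### A.7 Proofs for Section 4

**Proof of Corollary 4.1.** All effects are visible and $N(u)=\emptyset$ for all $u$. The system is therefore resolvable, and part 1 of Theorem 3.9 gives the first claim.

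Suppose the intervention on $C_b$ is perfect, with law $Q$. Each mechanism of $C_b$ has density $1$ or $\exp(\pm\ell^C_b(u))$ with respect to $Q$. Thus every $g^C_{b,\theta}$ is $\mathcal S_b$-measurable. By separation and (3),

$$\sigma(C_b)\subseteq\mathcal T\subseteq\mathcal S_b\vee\sigma(C_c:c\ne b).$$

Lemma A.1 gives $\sigma(C_b)=\mathcal S_b$. The trivial split is clean, and part 2 applies. ∎

**Separation under additive noise.** Let $p$ be the noise density. Take a countable dense subset $D$ of the range of $f$, and fix $m_0\in D$.

Suppose two states $c,c'$ give equal ratios $p(\cdot-m)/p(\cdot-m_0)$ for all $m\in D$. Then $p(c-m)=\kappa\,p(c'-m)$ on $D$, for a constant $\kappa$. This extends to all $m\in\mathbb R^d$, by continuity in the first case of Section 4 and by analytic continuation in the second. Integrating over $m$ gives $\kappa=1$. A probability density on $\mathbb R^d$ has no nonzero period, so $c=c'$.

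These countably many visible ratios therefore form a Borel injection. Its inverse is Borel by the Lusin–Souslin theorem, so all causal factors are visible. ∎
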